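# What It Costs to Learn when Data Reacts Slowly: Minimax Regret for Stateful Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stateful performative prediction, each data distribution is determined by the deployed model and the previous distribution. Existing methods mostly seek one model that is stable, stationary or, under convexity, optimal in the long run. We compete with the best *sequence* of models, for unknown nonlinear contractive dynamics and a nonconvex loss, using as little as one sample per round. If the dynamics have $\beta\ge2$ bounded derivatives, and the model and state have total dimension $D$, the minimax regret is $T^{(\beta+D)/(2\beta+D)}$ up to logarithms. It is attained in time polynomial in $T$. If the dynamics depend linearly on $p$ unknown parameters, the minimax regret is $\kappa p\sigma\sqrt T+p\tau$ up to one logarithm. Here $\sigma$ is the sampling noise, $\tau$ is the settling time, and $\kappa$ compares the fastest and slowest rates of reaction. Finally, a learner that sees only loss values cannot guarantee regret $O(T^{1-c})$ for any $c>0$.

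## 1 INTRODUCTION

A model that guides decisions about people changes the data on which it is later evaluated (Perdomo et al., 2020). The change usually takes time, so today's data reflects many past deployments (Brown et al., 2022).

Consider a fraud detector. Fraudsters drift toward whatever it misses, and a detector that stays fixed eventually faces a population fully adapted to it. Rotating among several detectors may do better than any single one. The operator must discover this from a few transactions per day, and pays for every experiment.

Izzo, Ying and Zou (2021) model such a population by a distribution parameter $\mu_t=m(\theta_t,\mu_{t-1})$, where $m$ is unknown, smooth and contractive. Their method, Stateful PerfGD, avoids waiting for the population to settle. Given estimates of each $\mu_t$ with error $\varepsilon$, it finds a model at which the long-term loss has squared gradient norm $\widetilde O(T^{-1/5}+\varepsilon^{1/5})$. They leave open how to minimize the total loss over the horizon and how to learn from small samples. Their analysis also does not determine what slow reaction must cost. We address these three questions together.

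### 1.1 Our Contributions

We measure regret against the best sequence of models chosen with knowledge of $m$. This benchmark includes repeated deployment of the global long-term optimum.

Theorem 1 gives the minimax regret for smooth contractive dynamics, without convexity, controllability or excitation assumptions. The rate is that of a smooth bandit in which the learner chooses the input $(\theta,\mu)$ exactly, although our learner can neither set $\mu$ nor observe it.

Theorem 2 gives the minimax dependence on the settling time for linearly parameterized dynamics. When all parts of the population react at comparable speeds, the settling time contributes only an additive term: one wait per unknown parameter.

Theorem 3 shows that observing the data is essential. With loss values alone, even exact ones, the regret is $T^{1-o(1)}$.

### 1.2 Related Work

Brown et al. (2022) and Li and Wai (2022) prove convergence to stable points in stateful settings. Farina and Perdomo (2026) obtain stability under arbitrary dependence on the history. Stability evaluates the comparator on the learner's own data, so it does not bound our regret.

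Ray et al. (2022) minimize a convex long-term loss under geometrically decaying dynamics. Liu, Li and Wai (2024) find stationary points from Markovian data. Jagadeesan et al. (2022) compete with the global optimum when there is no state. Brown, Papadimitriou and Roughgarden (2024) compete with the best fixed state for locally controllable dynamics.

Regret bounds for nonlinear control and nonparametric reinforcement learning typically assume an observed state (Kakade et al., 2020; Maran et al., 2024; Hu and Simchi-Levi, 2026). Hidden deterministic dynamics have been studied in episodic problems with finite or linear structure (Jin et al., 2020; Uehara et al., 2023). For hidden linear dynamics and linear rewards, the bounds of Mussi et al. (2023) multiply $\sqrt T$ by a power of the settling time. To our knowledge, neither of our minimax rates was known for a hidden state with nonlinear dynamics.

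Our first algorithm draws on local polynomial bandits (Liu, Wang and Singh, 2021), grouping for regression with noisy inputs (Wald, 1940), barycentric spanners (Awerbuch and Kleinberg, 2008) and volumetric elimination (Jiang et al., 2017). The second uses least-squares confidence sets (Russo and Van Roy, 2013) and determinant doubling (Abbasi-Yadkori et al., 2011). The lower bounds adapt the standard hidden-bump and combination-lock constructions. One also uses a threshold effect related to the burn-in cost of ridge bandits (Rajaraman et al., 2024).

## 2 PROBLEM SETUP

The data distribution belongs to a known family $\{P_\mu:\mu\in\mathcal X\}$, with $\mathcal X\subset\mathbb R^k$. Hence $\mathcal L(\theta,\mu)=\mathbb E_{z\sim P_\mu}\ell(z;\theta)$ is a known function. In round $t=1,\dots,T$, the learner deploys $\theta_t\in\Theta$, the state becomes
$$\mu_t=m(\theta_t,\mu_{t-1}),$$
and the learner incurs $\mathcal L(\theta_t,\mu_t)$. It then receives an estimate $\hat\mu_t$ satisfying
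$$\|\hat\mu_t-\mu_t-\xi_t\|\le\varepsilon,\qquad \mathbb E\big[e^{\langle v,\xi_t\rangle}\mid\text{past},\theta_t\big]\le e^{\sigma^2\|v\|^2/2}\quad\text{for all }v,$$
where $\sigma,\varepsilon\in[0,1]$. The mean of $n$ samples from $\mathcal N(\mu_t,I)$ has $\varepsilon=0$ and $\sigma=n^{-1/2}$. The observation model of Izzo et al. is the case $\sigma=0$.

Let $\mathrm{OPT}_T$ be the least total loss of any sequence of $T$ models started from $\mu_0$. The regret is
$$R_T=\sum_{t=1}^T\mathcal L(\theta_t,\mu_t)-\mathrm{OPT}_T\ \ge 0.$$
Throughout, $m(\theta,\cdot)$ is $\delta$-Lipschitz with $\delta<1$. We write $\mu^*(\theta)$ for its fixed point and call $\tau=1/(1-\delta)$ the *settling time*. The symbol $\partial_2$ denotes the derivative in the state.

### 2.1 Why Is the Total Loss Harder to Minimize?

The best sequence can beat every fixed model by a constant per round. For $m=(\theta+\mu)/2$ and $\mathcal L=1-(\theta-\mu)^2$ on $[0,1]^2$, every fixed model has long-term loss $1$, while alternating between $0$ and $1$ gives $8/9$. We must therefore learn $m$ away from equilibrium.

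Regressing $\hat\mu_t$ on $(\theta_t,\hat\mu_{t-1})$ is a regression with noisy inputs. With Gaussian input noise and passively collected data, the optimal nonparametric rate is logarithmic (Fan and Truong, 1993). Repeating a sequence of deployments reduces the noise, but reaching the final accuracy this way would cost too many bad deployments.

## 3 REPLAY-AND-CUT

Our approach is to use repetition only until the state can be predicted to accuracy $\sqrt\eta$, where $\eta$ is the target regret per round. The dynamics can then be linearized around the prediction with error $O(\eta)$, and the noise averages out while we deploy good models. The parameters $h,A,b,u,H,n_{\rm rep}$ and the threshold $\Delta(\cdot)$ are specified in Appendix A.1.

Let $\Theta=[0,1]^d$, $\mathcal X=[0,1]^k$ and $D=d+k$. Partition $[0,1]^D$ into $N=h^{-D}$ cubes of side $h$, called *cells*. Put $\eta=h^\beta$ and $r=\sqrt\eta$. Let $\mathcal Q$ be the space of polynomial maps $\mathbb R^D\to\mathbb R^k$ of degree less than $\beta$, and let $\nu=\dim\mathcal Q$.

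Each cell $c$ has a polytope $K_c\subset\mathcal Q$ of candidates for the local Taylor polynomial of $m$. For an affine function $F:\mathcal Q\to\mathbb R$, the operation $\mathrm{Cut}(c,F,\Delta)$ replaces $K_c$ by $K_c\cap\{|F|\le\Delta\}$.

Fix $\eta$-nets of $\Theta$, $\mathcal X$ and the initial polytope, which we call the *grids*. A *plan* of length $n\le T$ is a sequence $(\theta_i,x_i,q_i)_{i=1}^n$ of grid elements such that
$$q_i\in K_{c_i},\qquad \|x_i-q_i(\psi_i)\|\le2A\eta,\qquad \|J_i\|\le\bar\delta:=1-\tfrac1{2\tau}. \tag{1}$$
Here $\psi_i=(\theta_i,x_{i-1})$, $c_i$ is the cell containing $\psi_i$, and $J_i=\partial_2q_i(\psi_i)$. All plans share one starting point $x_0$. Two plans are *ambiguous* if they use the same models and their last states are more than $r$ apart.

If the plan's models produce true states $y_i=m(\theta_i,y_{i-1})$, the *residual* of $q\in\mathcal Q$ at step $i$ is
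$$\rho_i(q)=y_i-q(\psi_i)-\partial_2q(\psi_i)(y_{i-1}-x_{i-1}). \tag{2}$$
It is affine in $q$ and affine in the states. We write $\hat\rho_i$ when the states are replaced by single observations, and $\bar\rho_i$ when they are replaced by the averages $\bar y_i$ defined next.

To *replay* $\theta_1,\dots,\theta_n$, set $\theta_i=0$ for $i\le0$ and deploy the block $\theta_{n-2H+1},\dots,\theta_n$ a total of $n_{\rm rep}$ times. For $n-H\le i\le n$, let $\bar y_i$ be the average observation at position $i$.

Finally, let $v_{c,0},\dots,v_{c,\nu}$ be the vertices of a simplex of maximal volume in $K_c$. Every $q\in K_c$ has barycentric coordinates satisfying
$$q=\sum_ja_{c,j}(q)\,v_{c,j},\qquad\sum_ja_{c,j}(q)=1,\qquad|a_{c,j}(q)|\le1. \tag{3}$$
The last bound holds because replacing $v_{c,j}$ by $q$ multiplies the volume by $|a_{c,j}(q)|$.

The *rate* of predicted losses $l_1,\dots,l_T$ is the least $g\in\{0,1/T,\dots,1\}$ such that $l_1+\dots+l_n\le ng+b$ for every $n$.

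**Algorithm 1 (Replay-and-Cut).** Halt after $T$ deployments.

*Stage 1.*

1. Replay the empty sequence. Let $x_0$ be the grid point nearest to $\bar y_0$.
2. While an ambiguous pair exists, replay the models of a shortest such pair. Among the last $H$ steps of its two plans, choose a step $i$ maximizing $\|\bar\rho_i(q_i)\|$. With $v=\bar\rho_i(q_i)/\|\bar\rho_i(q_i)\|$, apply $\mathrm{Cut}(c_i,\langle v,\bar\rho_i(\cdot)\rangle,3u)$.

*Stage 2.* Initialize counters $n_c=0$ and affine functions $F_{c,j}=0$. Repeat the following *run*.

3. Choose a plan of length $T$ whose losses $\mathcal L(\theta_i,x_i)$ have the least rate. Compute $\lambda_T=\nabla_\mu\mathcal L(\theta_T,x_T)$ and $\lambda_i=\nabla_\mu\mathcal L(\theta_i,x_i)+J_{i+1}^\top\lambda_{i+1}$.
4. Deploy $\theta=0$ for $H$ rounds, counting the last as step $0$. Then deploy the plan's models in order.
5. After step $i\ge1$, with $c=c_i$, increase $n_c$ by one and add $a_{c,j}(q_i)\langle\lambda_i,\hat\rho_i(\cdot)\rangle$ to $F_{c,j}$ for each $j$. The cell raises an *alarm* if $|F_{c,j}(v_{c,j})|\ge8\nu\Delta(n_c)$ for some $j$.
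6. End the run one step after its first alarm. For each cell that raised an alarm, apply $\mathrm{Cut}(c,F_{c,j},\Delta(n_c))$ using the values at that cell's first alarm. Then reset its counter and functions to zero and recompute its simplex.

If a step is undefined, the algorithm deploys arbitrary models from then on. This does not happen on the event analyzed below.

The vector $\lambda_i$ measures how an error at step $i$ affects all later losses. Step 5 therefore tests, cell by cell, the errors that create regret. The delay in step 6 prevents the stopping rule from biasing these tests.

### 3.1 Linearly Parameterized Dynamics

Suppose instead that $m=m_{w^*}$ belongs to a known family
$$m_w(\theta,\mu)=m_0(\theta,\mu)+\Phi(\theta,\mu)w,\qquad w\in W\subset\mathbb R^p.$$
Both $m_0$ and $\Phi$ may be nonlinear. Let $\mu_t^w$ be the state obtained by simulating $m_w$ from $\mu_0$ on the models actually deployed. Let $W_0\subset W$ be a $T^{-3}$-net of size at most $(3T^3)^p$. For a failure probability $\gamma$, put
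$$E_t(w)=\sum_{s\le t}\|\hat\mu_s-\mu_s^w\|^2-\min_{w'\in W_0}\sum_{s\le t}\|\hat\mu_s-\mu_s^{w'}\|^2,\qquad \Gamma=4\sigma^2\log\frac{2|W_0|}{\gamma}+T^{-3}.$$

**Algorithm 2.** Repeat the following run, with $b=4\tau$ and $\kappa$ as in Assumption 4 below.

1. At the current time $t$, choose $w\in W_0$ with $E_t(w)\le4\Gamma$ and a sequence of $T$ models. Choose them jointly to minimize the rate of the losses simulated by $m_w$ from $\mu_t^w$.
2. Deploy these models until the first time $t'$ with $E_{t'}(w)>5000\kappa^2\Gamma$.

## 4 THEORETICAL GUARANTEES

Our first result uses the following assumptions on $\Theta\times\mathcal X=[0,1]^D$. The constants are known, and $\mu_0$ need not be.

1. For an integer $\beta\ge2$, the map $m:\Theta\times\mathcal X\to\mathcal X$ is $C^\beta$, with partial derivatives of orders $1,\dots,\beta$ bounded by $B$.
2. $\|\partial_2m\|\le\delta<1$.
3. $0\le\mathcal L\le1$, $\|\nabla\mathcal L\|\le B$ and $\|\nabla_\mu^2\mathcal L\|\le B$.

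For $\beta=2$, the first two are the smoothness and contraction conditions of Izzo et al., imposed on a cube. The third follows, after rescaling, from their loss bounds and Gaussian data. We do not need their lower bound on singular values.

Write $\iota=\log(2T/\gamma)$, with $T\ge2$. For Theorem 1, the notation $O$ and $\Omega$ hides dependence only on $d,k,\beta,B$.

**Theorem 1.**

*(a) Under Assumptions 1–3, with probability at least $1-\gamma$, Algorithm 1 has*
$$R_T=O\Big(\tau^3\iota^3\Big[T\big(\sigma^2/T\big)^{\frac{\beta}{2\beta+D}}+T^{\frac{D}{\beta+D}}+T\varepsilon\Big]\Big).$$
*It uses $T^{O(1)}$ arithmetic operations and evaluations of $\mathcal L$ and $\nabla_\mu\mathcal L$.*

*(b) Let $B\ge1$, $\delta\ge1/2$, $T>k$, $\varepsilon=0$ and $\xi_t\sim\mathcal N(0,\sigma^2I)$. There is an affine loss such that every learner has, for some $m$ satisfying Assumptions 1–2 and with probability at least $1/2$,*
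$$R_T=\Omega\Big(T\big(\sigma^2/T\big)^{\frac{\beta}{2\beta+D}}\Big).$$

With $n$ Gaussian samples per round and fixed $\tau$, the minimax regret is thus $\widetilde\Theta\big(T(nT)^{-\beta/(2\beta+D)}\big)$ for all $1\le n\le T^{\beta/(\beta+D)}$.

Our second result replaces Assumptions 1–3 by the following.

4. The set $\Theta$ is compact, $\mathcal X$ and $W$ are closed subsets of Euclidean unit balls, and $m_0,\Phi,\mathcal L$ are continuous, with $\|\Phi\|\le1$. The loss lies in $[0,1]$ and is $1$-Lipschitz in $\mu$. The state $\mu_0$ is known and $\varepsilon=0$. Each $m_w(\theta,\cdot)$ is a $\delta$-Lipschitz map of $\mathcal X$ to itself, and $\mu\mapsto m_w(\theta,\mu)-\mu$ is $(\kappa/\tau)$-Lipschitz, where $1\le\kappa\le2\tau$.

The last condition always holds with $\kappa=2\tau$. It holds with $\kappa=1$ for the geometric dynamics $m=\delta\mu+(1-\delta)\mu^*(\theta)$. It holds with $\kappa$ independent of $\tau$ whenever $m=\mu+f(\theta,\mu)/\tau$ for a fixed Lipschitz $f$. The constants in the next theorem are absolute.

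**Theorem 2.**

*(a) Under Assumption 4, with probability at least $1-\gamma$, Algorithm 2 has*
$$R_T=O\big(\iota\,(\kappa p\sigma\sqrt T+p\tau)\big).$$

*(b) Let $3\le\kappa\le\tau$, $p\ge C_0\log\kappa$ and $T\ge\max\{p\tau,(\kappa p\sigma)^2\}$, where $C_0$ is a large constant. There is a family satisfying Assumption 4, with noise $\mathcal N(0,\sigma^2I)$, such that every learner has $R_T=\Omega(\kappa p\sigma\sqrt T+p\tau)$ with probability at least $1/2$ for some $w^*$.*

For bounded $\kappa$, the leading term is the regret of a stateless linear bandit, however slowly the population moves. The bound does not depend on the dimensions of the model or the state.

**Theorem 3.** *Let $d=1$, $k=3$, $B\ge1$ and $\delta\ge1/2$, and let $T$ be sufficiently large. There is an affine loss with the following property. Every learner that observes only the exact values $\mathcal L(\theta_t,\mu_t)$ has*
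$$R_T\ge T\exp\big(-O(\sqrt{\log T})\big)$$
*with probability at least $1/2$, for some $m$ satisfying Assumptions 1–2.*

For $\beta=2$ and fixed $\delta$, one Gaussian sample per round gives regret $\widetilde O(T^{3/4})$ on the same class.

We now outline the upper bounds. Both algorithms abandon plans at unpredictable times, so we first need a benchmark with good prefixes.

**Lemma 4.** *Let $\mathcal L$ be $B$-Lipschitz in $\mu$. There is a sequence of $T$ models such that, from any state and for every $n\le T$, its first $n$ models incur loss at most $n\,\mathrm{OPT}_T/T+2B\tau\operatorname{diam}\mathcal X$.*

Next, a cut makes progress whenever some candidate fails it by a wide margin.

**Lemma 5.** *Let $K\subset\mathbb R^\nu$ be a convex body, $F$ an affine function and $\Delta>0$. If $|F(q_0)|\ge8\nu\Delta$ for some $q_0\in K$, then $\operatorname{vol}(K\cap\{|F|\le\Delta\})\le\frac23\operatorname{vol}K$.*

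Let $G_c$ be the ball of radius $\eta$ around the Taylor polynomial of $m$ in cell $c$, in the norm of Appendix A.1. No cut removes any of it, which limits the number of cuts.

**Lemma 6.** *With probability at least $1-\gamma$, Algorithm 1 maintains $G_c\subset K_c$ for all $c$ and makes $O(N\iota)$ cuts.*

Between cuts, the absence of alarms bounds the regret.

**Lemma 7.** *On the event constructed for Lemma 6, the sum of $\mathcal L(\theta_t,\mu_t)-\mathrm{OPT}_T/T$ over the plan steps of Stage 2 is at most $O(\tau\eta T+\tau\sigma\iota\sqrt{NT}+\tau N\iota)$.*

For Algorithm 2, the simulation error $S_t(w)=\sum_{s\le t}\|\mu_s^w-\mu_s\|^2$ is nonlinear in $w$. It is nevertheless comparable to a quadratic form, with a distortion that depends only on $\kappa$.

**Lemma 8.** *Under Assumption 4, there are matrices $\bar\Phi_s$, not depending on $w$, with $\|\bar\Phi_s\|\le2\tau$ and*
$$\frac{4}{25\kappa^2}S_t(w)\le\sum_{s\le t}\|\bar\Phi_s(w-w^*)\|^2\le16S_t(w)\qquad\text{for all }t\text{ and }w\in W.$$

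These matrices depend on the hidden states and appear only in the analysis. All proofs are in Appendix A.

## 5 CONCLUSION

We determined minimax rates for the total loss in stateful performative prediction. For smooth dynamics, the state adds its dimension to that of the model. For linearly parameterized dynamics, it costs a factor $\kappa$ and one settling time per parameter.

### 5.1 Societal Impact

An optimal schedule may exploit the delay with which people adapt. This can be desirable against fraud and harmful in lending or hiring. Costs to the population influence the schedule only if they are included in $\mathcal L$.

### 5.2 Future Work

Theorem 1 does not determine the optimal power of $\tau$, or the optimal rate for batches larger than $T^{\beta/(\beta+D)}$. Algorithm 1 has a running-time exponent that grows with $D$ and $\beta$, and Algorithm 2 searches a net of size exponential in $p$. Practical versions of both are needed. Our results also leave open the case in which the hidden state receives random shocks.

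## A PROOFS FOR §4

### A.1 Parameters and Basic Facts

Set
$$h_0=\max\big\{(\sigma^2/T)^{1/(2\beta+D)},\ T^{-1/(\beta+D)},\ \varepsilon^{1/\beta}\big\},\qquad h=1/\lfloor1/h_0\rfloor\in[h_0,2h_0].$$
Then
$$N\sigma^2\le T\eta^2,\qquad N\le T\eta,\qquad\varepsilon\le\eta. \tag{4}$$
For Theorem 1(a), it suffices to prove $R_T=O(\tau^3\iota^3T\eta)$.

Let $|q|$ be the largest absolute monomial coefficient of $q$, multiplied by a constant so that $\|q\|,\|\partial_2q\|\le|q|$ on $[0,1]^D$. Let $q_c^*\in\mathcal Q$ be the Taylor polynomial of $m$ at the center of $c$. Then $G_c=\{q:|q-q_c^*|\le\eta\}$ is a cube.

Since $h^{\beta-1}\le r$, Taylor's theorem gives a constant $A\ge1$ such that, for all $q\in G_c$, $\psi\in c$, $\theta\in\Theta$ and $x,y\in\mathcal X$,
$$\begin{gathered}|q|\le A,\qquad\|(m-q)(\psi)\|\le A\eta,\qquad\|\partial_2(m-q)(\psi)\|\le Ar,\\ \|m(\theta,y)-m(\theta,x)-\partial_2m(\theta,x)(y-x)\|\le A\|y-x\|^2.\end{gathered} \tag{5}$$

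Initially $K_c=\{|q|\le A\}$. With $C$ a sufficiently large constant, set
$$u=\frac{r}{120\nu\tau},\qquad H=\lceil2\tau\log(\sqrt k/\eta)\rceil,\qquad b=2B\sqrt k\,\tau,$$
$$n_{\rm rep}=1+\lceil C\sigma^2\iota/u^2\rceil,\qquad\Delta(n)=2B\tau\big(9A\eta n+C\sigma\sqrt{n\iota}\big).$$
We may assume $960A\nu\tau r\le1$, since otherwise any deployments give $R_T\le T=O(\tau^2T\eta)$. Consequently,
$$8A\eta\le u,\qquad\delta+Ar\le\bar\delta,\qquad4u+\tau\eta\le r,\qquad\bar\delta^H\sqrt k\le\eta. \tag{6}$$
In particular, $\|\partial_2q\|\le\bar\delta$ on $c$ for every $q\in G_c$. Also, (1) gives $\|\lambda_i\|\le2B\tau$.

**Proof of Lemma 4.** This is the usual cycle-lemma argument. Let $l_1,\dots,l_T$ be the losses of an optimal sequence. Choose $j\in\{0,\dots,T-1\}$ maximizing $\sum_{t\le j}(l_t-\mathrm{OPT}_T/T)$. Every prefix of length $n$ of $l_{j+1},\dots,l_T,l_1,\dots,l_j$ then has sum at most $n\,\mathrm{OPT}_T/T$.

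Deploy the models in this shifted order. After $i$ steps of either of the two pieces, the state is within $\delta^i\operatorname{diam}\mathcal X$ of the corresponding original state. Each piece therefore adds at most $B\tau\operatorname{diam}\mathcal X$ to the loss. ∎

**Proof of Lemma 5.** Assume $F(q_0)>0$. Let $K'=K\cap\{|F|\le\Delta\}$ and $K''=(1-\frac1{2\nu})K'+\frac1{2\nu}q_0\subset K$. On $K''$ we have $F\ge3\Delta$, so the two sets are disjoint. Moreover, $\operatorname{vol}K''=(1-\frac1{2\nu})^\nu\operatorname{vol}K'\ge\frac12\operatorname{vol}K'$. ∎

**Lemma 9.** *Given a plan and true states $y_i=m(\theta_i,y_{i-1})$, put $e_i=y_i-x_i$.*

*(i) We have $\|e_i-J_ie_{i-1}-\rho_i(q_i)\|\le2A\eta$.*

*(ii) If $\|e_{i-1}\|\le2r$, then $\|\rho_i(q)\|\le7A\eta$ for all $q\in G_{c_i}$.*

*(iii) Suppose $G_c\subset K_c$ for all $c$, $\|e_0\|\le4u$, and no ambiguous pair has length $i$. Then $\|e_i\|\le2r$.*

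*Proof.* By (2), the vector in (i) equals $q_i(\psi_i)-x_i$. For (ii), expand $y_i=m(\theta_i,y_{i-1})$ around $x_{i-1}$. By (5), the residual has norm at most $A(2r)^2+A\eta+Ar\cdot2r=7A\eta$.

For (iii), define the *reference plan* for the same models as follows. Start from $x_0'=x_0$, let $x_i'$ be the grid point nearest to $m(\theta_i,x_{i-1}')$, and use a grid polynomial from $G_c$ in each cell $c$ visited. It satisfies (1) by (5) and (6). Contraction gives $\|y_i-x_i'\|\le4u+\tau\eta\le r$. Since there is no ambiguity, $\|x_i-x_i'\|\le r$. ∎

### A.2 Analysis of Replay-and-Cut

An *epoch* of a cell consists of the Stage 2 steps recorded for that cell between consecutive resets of its counter. The polytope and its simplex are fixed during an epoch.

**Proof of Lemma 6.** We first define the good event and then verify the cuts by induction.

*Noise in replays.* For a replayed sequence, let $y_i$ be its true trajectory, with $y_i=\mu^*(0)$ for $i\le0$. At a position $i\ge n-H$, at least $H$ models of the current block have been deployed. The actual state is therefore within $\delta^H\sqrt k\le\eta$ of $y_i$.

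By the sub-Gaussian Azuma inequality and a union bound, with probability at least $1-\gamma/2$ every noise average in every completed replay has norm at most $u/2$. On this event,
$$\|\bar y_i-y_i\|\le\eta+\varepsilon+u/2\le u. \tag{7}$$
In particular, $\|x_0-\mu^*(0)\|\le2u+\eta\le3u$. At step $0$ of any run, the state is then within $4u$ of $x_0$.

*Noise in runs.* Fix a cell $c$, an epoch number, an index $j$, a vertex $q$ of $G_c$ and $n\le T$. Write $\xi_i$ for the noise at step $i$ of a run. Consider the following sums over the first $n$ steps of the epoch, or over all its steps if there are fewer:
$$\sum a_{c,j}(q_i)\langle\lambda_i,\xi_i\rangle,\quad\sum a_{c,j}(q_i)\langle\lambda_i,\partial_2q(\psi_i)\xi_{i-1}\rangle,\quad\sum\langle\lambda_i,\xi_i\rangle,\quad\sum\langle\lambda_i,J_i\xi_{i-1}\rangle. \tag{8}$$

The plan, the simplices and the initial counters are fixed before a run starts. Because of the delay in step 6, whether step $i$ is executed is determined before $\xi_{i-1}$ is drawn. Each sum thus has the form $\sum_t\langle\alpha_t,\xi_t\rangle$, with predictable $\alpha_t$ and $\sum_t\|\alpha_t\|^2\le n(2B\tau)^2$.

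There are $O(T^3)$ such sums. With probability at least $1-\gamma/2$, all have absolute value at most $CB\tau\sigma\sqrt{n\iota}$. By linearity, the bound extends from the vertices to all $q\in G_c$.

Assume both events hold, and suppose that $G_c\subset K_c$ for all $c$ so far.

*A Stage 1 cut.* Let the shortest ambiguous pair have length $n$, and let $y_i$ be the trajectory of its models from $\mu^*(0)$. By Lemma 9(iii), both plans have $\|e_i\|\le2r$ for $i<n$. At least one has $\|e_n\|>r/2$. For that plan, unroll Lemma 9(i) from $i_0=\max\{0,n-H\}$:
$$\frac r2<\bar\delta^{\,n-i_0}\|e_{i_0}\|+2\tau\Big(\max_{i_0<i\le n}\|\rho_i(q_i)\|+2A\eta\Big).$$
The first term on the right is at most $3u$, by the bound on $e_0$ or by (6). Since $r=120\nu\tau u$, the maximum exceeds $(30\nu-2)u$.

By (7), $\|\bar\rho_i(q)-\rho_i(q)\|\le2u$ whenever $\|\partial_2q(\psi_i)\|\le1$. The selected step therefore has
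$$\|\bar\rho_i(q_i)\|\ge(30\nu-4)u\ge8\nu\cdot3u,$$
so Lemma 5 applies. Whichever plan contains this step, Lemma 9(ii) gives $\|\bar\rho_i(q)\|\le7A\eta+2u\le3u$ for $q\in G_{c_i}$. Hence the cut preserves $G_{c_i}$.

*A Stage 2 cut.* Cuts only remove plans, so no ambiguous pair exists in Stage 2. Lemma 9(iii) gives $\|e_i\|\le2r$ throughout each run. For $q\in G_c$, Lemma 9(ii) and the first two sums in (8) give
$$|F_{c,j}(q)|\le2B\tau(7A\eta+2\varepsilon)n_c+2CB\tau\sigma\sqrt{n_c\iota}\le\Delta(n_c).$$
Thus the cut preserves $G_c$. The alarm condition lets us apply Lemma 5 with $q_0=v_{c,j}$.

This completes the induction. The initial volume of $K_c$ is $(A/\eta)^\nu\operatorname{vol}G_c$, and $\eta\ge1/T$. Each cell is therefore cut $O(\iota)$ times. ∎

**Proof of Lemma 7.** We first bound the rate of the chosen plans. Round the sequence of Lemma 4 to the model grid and take its reference plan. By contraction, its states are within $O(\tau\eta)$ of the exact trajectory of the unrounded sequence from $x_0$. Since $1/T\le\eta$, every chosen plan has rate
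$$g\le\mathrm{OPT}_T/T+O(\tau\eta).$$

Consider a run with $n$ executed steps. Since $\|e_i\|\le2r$,
$$\mathcal L(\theta_i,y_i)\le\mathcal L(\theta_i,x_i)+\langle\nabla_\mu\mathcal L(\theta_i,x_i),e_i\rangle+2B\eta.$$
The recursion for $\lambda_i$ gives
$$\sum_{i=1}^n\langle\nabla_\mu\mathcal L(\theta_i,x_i),e_i\rangle=\sum_{i=1}^n\langle\lambda_i,e_i-J_ie_{i-1}\rangle+\langle\lambda_1,J_1e_0\rangle-\langle\lambda_{n+1},J_{n+1}e_n\rangle.$$
Combining these facts with Lemma 9(i), we obtain
$$\sum_{i=1}^n\Big(\mathcal L(\theta_i,y_i)-\frac{\mathrm{OPT}_T}T\Big)\le\sum_{i=1}^n\langle\lambda_i,\rho_i(q_i)\rangle+O(\tau\eta n+\tau). \tag{9}$$

We sum (9) over runs and regroup the residuals by epoch. Set aside the last two steps of each epoch, which contribute $O(\tau)$ by Lemma 9(i). An alarm is followed by at most one more step in its epoch. The cell therefore raised no alarm during the remaining $n'$ steps. Since $\hat\rho_i$ is affine, (3) gives, over those steps,
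$$\sum_i\langle\lambda_i,\hat\rho_i(q_i)\rangle=\sum_{j=0}^\nu F_{c,j}(v_{c,j})\le8\nu(\nu+1)\Delta(n').$$
Replacing $\hat\rho_i$ by $\rho_i$ changes this sum by at most $\Delta(n')$, by the last two sums in (8) and $\varepsilon\le\eta$.

By Lemma 6, there are $O(N\iota)$ runs and $O(N\iota)$ epochs. The epoch lengths sum to at most $T$. Cauchy–Schwarz therefore bounds the sum of the thresholds by $O(\tau\eta T+\tau\sigma\iota\sqrt{NT})$. Adding $O(\tau)$ per run and per epoch proves the lemma. ∎

**Proof of Theorem 1(a).** The rounds not covered by Lemma 7 are the replays and the first $H$ rounds of each run. There are $O(N\iota Hn_{\rm rep})$ of them, and each contributes at most $1$. Since $H=O(\tau\iota)$,
$$R_T=O\big(\tau\eta T+\tau\sigma\iota\sqrt{NT}+\tau\iota^2N+\tau^3\iota^3N\sigma^2/\eta\big).$$
By (4), this is $O(\tau^3\iota^3T\eta)$.

The grids have size $T^{O(1)}$, so all steps allowed by (1) can be listed. Breadth-first search on pairs of grid states finds a shortest ambiguous pair. For each candidate rate, dynamic programming finds a plan by keeping the cheapest feasible prefix for each time and state. Finally, each $K_c$ has $O(T)$ facets in constant dimension, and a maximal simplex can be found among its vertices. ∎

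### A.3 Analysis of Algorithm 2

**Proof of Lemma 8.** Put $\omega=\kappa/\tau\in[1/\tau,2]$ and $e_t=\mu_t^w-\mu_t$. Then $e_0=0$ and
$$e_t=d_t+\Phi(\theta_t,\mu_{t-1})(w-w^*),\qquad d_t=m_w(\theta_t,\mu_{t-1}^w)-m_w(\theta_t,\mu_{t-1}).$$
By assumption, $\|d_t\|\le\delta\|e_{t-1}\|$ and $\|d_t-e_{t-1}\|\le\omega\|e_{t-1}\|$.

We can therefore write $d_t=J_te_{t-1}$ with $\|J_t\|\le\delta$ and $\|J_t-I\|\le\omega$. To construct $J_t$, identify the span of $e_{t-1}$ and $d_t$ isometrically with $\mathbb C$ or $\mathbb R$. Multiply by $d_t/e_{t-1}$ on that span and by $\delta$ on its orthogonal complement. If $e_{t-1}=0$, take $J_t=\delta I$.

Let $a=1-\omega/2$, $\bar\Phi_0=0$ and $\bar\Phi_t=a\bar\Phi_{t-1}+\Phi(\theta_t,\mu_{t-1})$. Then $\|\bar\Phi_t\|\le2/\omega\le2\tau$. With $f_t=\bar\Phi_t(w-w^*)$, we have the two identities
$$\begin{aligned}e_t-f_t&=a(e_{t-1}-f_{t-1})+(J_t-aI)e_{t-1}\\&=J_t(e_{t-1}-f_{t-1})+(J_t-aI)f_{t-1}.\end{aligned}$$
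Here $\|J_t-aI\|\le3\omega/2$. Apply Young's convolution inequality in the $\ell^2$ norm over times $1,\dots,t$. The first identity gives $\|e-f\|_2\le3\|e\|_2$, and the second gives $\|e-f\|_2\le\frac32\kappa\|f\|_2$. Hence $\|f\|_2\le4\|e\|_2$ and $\|e\|_2\le\frac52\kappa\|f\|_2$. ∎

**Proof of Theorem 2(a).** We may assume $\tau\le T$. Let $w^\circ\in W_0$ be nearest to $w^*$. From a common starting state, their trajectories differ by at most $\tau T^{-3}\le T^{-2}$. Thus $S_T(w^\circ)\le\Gamma$.

*Confidence bounds.* We have
$$\sum_{s\le t}\big(\|\hat\mu_s-\mu_s^w\|^2-\|\xi_s\|^2\big)=S_t(w)-2\sum_{s\le t}\langle\xi_s,\mu_s^w-\mu_s\rangle.$$
The vectors $\mu_s^w-\mu_s$ are predictable. Apply the exponential supermartingale inequality with parameter $1/(4\sigma^2)$; if $\sigma=0$, the last term simply vanishes. With probability at least $1-\gamma$, that term has absolute value at most $S_t(w)/2+\Gamma$ for all $t$ and all $w\in W_0$.

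The minimum of the left side over $W_0$ then lies in $[-\Gamma,\frac52\Gamma]$. Consequently,
$$\tfrac12S_t(w)-\tfrac72\Gamma\le E_t(w)\le\tfrac32S_t(w)+2\Gamma. \tag{10}$$
In particular, $w^\circ$ is always eligible. By Lemma 4, every chosen rate is at most $(\mathrm{OPT}_T+2)/T$.

*Number of runs.* Let $\Lambda_t=\Gamma I+\sum_{s\le t}\bar\Phi_s^\top\bar\Phi_s$. Consider a completed run from $t$ to $t'$ with parameter $w$, and put $z=w-w^*$. By (10), $S_t(w)\le15\Gamma$ and $S_{t'}(w)\ge3300\kappa^2\Gamma$. Lemma 8 gives
$$z^\top\Lambda_tz\le244\Gamma,\qquad z^\top\Lambda_{t'}z\ge528\Gamma.$$
Since $\Lambda_{t'}\succeq\Lambda_t$, the determinant at least doubles. Also, $\det\Lambda_T/\det\Lambda_0\le(5T^6)^p$. The number of runs is therefore $M=O(p\log T)$.

*Regret.* Before the last step of a run, (10) gives $S(w)=O(\kappa^2\Gamma)$. In a run of length $n$, the true loss thus exceeds the simulated loss by at most $2+O(\kappa\sqrt{n\Gamma})$. Summing over runs gives
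$$R_T\le2+M(4\tau+2)+O\big(\kappa\sqrt{MT\Gamma}\big).$$
Substituting $\Gamma=O(\sigma^2p\iota+T^{-3})$ and using $\kappa\le2T$ proves the claim. ∎

### A.4 Lower Bounds

Notation is local to each proof, and $\mu_0=0$ throughout. In any dimension, $\chi$ denotes a fixed smooth function with values in $[0,1]$. It is supported in $\{\|x\|_\infty<1/2\}$ and equals $1$ on $\{\|x\|_\infty\le1/4\}$. We write $x[i]$ for the $i$-th coordinate of $x$.

**Proof of Theorem 1(b).** Assume $\sigma>0$, and let
$$m^0(\theta,\mu)=\tfrac14\big(\theta[1],\mu[1],\dots,\mu[k-1]\big),\qquad\mathcal L=\tfrac34+\tfrac18\theta[1]-\tfrac12\mu[1].$$
Under $m^0$, every loss equals $3/4$. Choose $N=\lfloor4^{-k}/h\rfloor^D$ disjoint open cubes $Q_j\subset[0,4^{-k}]^D$ of side $h$, with centers $\psi^j$. Obtain $m^j$ by adding $\eta\chi(((\theta,\mu)-\psi^j)/h)$ to the first coordinate of $m^0$, where $\eta=c_0h^\beta$. For a small constant $c_0$, Assumptions 1–2 hold with $\|\partial_2m^j\|\le1/2$, and $2\eta\le h/4$.

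For a deployed sequence, let $e_t=\mu_t^j-\mu_t^0$ be the difference of the two trajectories. Let $n_j$ count the rounds with $(\theta_t,\mu_{t-1}^0)\in Q_j$. Then
$$\|e_t\|\le\tfrac12\|e_{t-1}\|+\eta\,\mathbf 1\{(\theta_t,\mu_{t-1}^0)\in Q_j\}.$$
It follows that $\|e_t\|\le2\eta$, $\sum_t\|e_t\|\le2\eta n_j$ and $\sum_t\|e_t\|^2\le4\eta^2n_j$. The total loss under $m^j$ is at least $3T/4-\eta n_j$.

In $k$ rounds, the state of $m^0$ can be moved to any point of $[0,4^{-k}]^k$. Some sequence therefore has $(\theta_t,\mu_{t-1}^0)=\psi^j$ once every $k+1$ rounds. Since $\|e_{t-1}\|\le h/4$, the bump takes its full value in those rounds under $m^j$. No round has loss above $3/4$, so
$$\mathrm{OPT}_T\le\frac{3T}4-\frac{\eta T}{4(k+1)}.$$

Let $\mathbb P_j$ be the law of the interaction under $m^j$. Choose $j$ with $\mathbb E_0n_j\le T/N$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\eta^2T/(N\sigma^2)$. Take $h=c_1(\sigma^2/T)^{1/(2\beta+D)}$, with $c_1$ small enough that this divergence is at most $1/8$ and $N\ge32(k+1)$.

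The Markov and Pinsker inequalities give $\mathbb P_j(n_j\le4T/N)\ge1/2$. On that event, $R_T\ge\eta T/(8(k+1))$. ∎

**Proof of Theorem 2(b).** We construct one family for each term and use the family with the larger bound.

*The term $\kappa p\sigma\sqrt T$.* Assume $\sigma>0$. Put $\omega=\kappa/\tau\le1$ and $\alpha=p\sigma/(5\sqrt T)$, so that $\kappa\alpha\le1/5$. Let $\Theta$ be the unit ball of $\mathbb R^p$, $\mathcal X=[-\frac12,\frac12]$, $\mathcal L=\frac12-\mu$, and
$$m_w(\theta,\mu)=(1-\omega)\mu+(\omega-1/\tau)(\mu-\alpha/2)_++\omega\alpha\langle\theta,w\rangle.$$
The slopes in $\mu$ are $1-\omega$ and $\delta$. For $\|w\|\le2$, we have $|m_w|\le\delta/2+2\kappa\alpha/\tau\le1/2$ on $\mathcal X$. Assumption 4 therefore holds with $w/2$ as the parameter.

For the analysis, extend the formula to all real $\mu$ and draw $w\sim\mathcal N(0,I/p)$. Let $\mathbb P$ be the joint law of $w$ and the interaction. Let $\tilde{\mathbb P}$ be the corresponding law when the positive-part term is deleted. The state of that linear system is $\alpha X_t$, where
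$$X_t=\langle\bar\theta_t,w\rangle,\qquad\bar\theta_t=(1-\omega)\bar\theta_{t-1}+\omega\theta_t,\qquad\bar\theta_0=0.$$
Put $Z=\sum_{t\le T}(X_t-\frac12)_+^2$. For every deployed sequence,
$$|\mu_t-\alpha X_t|\le\delta|\mu_{t-1}-\alpha X_{t-1}|+\omega\alpha(X_{t-1}-\tfrac12)_+.$$
Young's inequality then gives
$$\sum_t(\mu_t-\alpha X_t)^2\le\kappa^2\alpha^2Z. \tag{11}$$

Under $\tilde{\mathbb P}$, the posterior of $w$ is $\mathcal N(\hat w_t,\Sigma_t)$, with $\hat w_t=\hat w_{t-1}+v_tg_t$ and $\Sigma_t=\Sigma_{t-1}-v_tv_t^\top$. Here $g_t$ is standard normal given the observed past, and
$$v_t=\frac{\alpha\Sigma_{t-1}\bar\theta_t}{\sqrt{\sigma^2+\alpha^2\bar\theta_t^\top\Sigma_{t-1}\bar\theta_t}},\qquad\|v_t\|\le\frac\alpha{p\sigma}.$$
Thus $V_t=\sum_{s\le t}v_sv_s^\top$ satisfies $V_t\preceq I/p$ and $\operatorname{tr}V_t\le1/25$. Integrating the martingale $\exp(\langle z,\hat w_t\rangle-z^\top V_tz/2)$ over $z\sim\mathcal N(0,pI)$ yields
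$$\tilde{\mathbb E}\Big[\det(I+pV_t)^{-1/2}\exp\big(\tfrac12\hat w_t^\top(V_t+I/p)^{-1}\hat w_t\big)\Big]=1.$$
It follows that $\tilde{\mathbb E}\exp(p\|\hat w_t\|^2/4)\le e^{p/50}$.

Given the observed past and $\theta_t$, the variable $X_t$ is Gaussian with mean at most $\|\hat w_{t-1}\|$ and variance at most $1/p$. We use $x/6\le x^2/4+1/36$, and $x_+^2\le e^{px/6}$ for $p\ge6$. These give
$$\tilde{\mathbb E}(X_t-\tfrac12)_+^2\le\tilde{\mathbb E}\,e^{p(X_t-1/2)/6}\le e^{p(\frac1{72}+\frac1{36}+\frac1{50}-\frac1{12})}\le e^{-p/48}.$$
Hence $\tilde{\mathbb E}Z\le Te^{-p/48}$, and (11) gives $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\kappa^2p^2e^{-p/48}/50$.

For large $C_0$, concentration of $\|w\|$ and the Markov and Pinsker inequalities show that
$$\mathbb P\big(\tfrac34\le\|w\|\le2,\ Z\le T/400\big)\ge\tfrac12.$$
Some $w$ with $\frac34\le\|w\|\le2$ therefore has $Z\le T/400$ with probability at least $1/2$. On that event, (11) gives
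$$\sum_t\mu_t\le T\alpha/2+(1+\kappa)\alpha\sqrt{TZ}\le T\alpha/2+\kappa\alpha T/10.$$

The fixed model $w/\|w\|$ has equilibrium $\mu^*=\alpha/2+\kappa\alpha(\|w\|-\frac12)$. Since $T\ge p\tau\ge100\tau$, its states sum to at least $(T-\tau)\mu^*\ge T\alpha/2+\kappa\alpha T/5$. Thus $R_T\ge\kappa\alpha T/10=\kappa p\sigma\sqrt T/50$.

*The term $p\tau$.* Let $\Theta$ and $W$ both be the standard basis of $\mathbb R^p$. Let $\mathcal X$ be the unit ball of states $\mu=(x,v)\in\mathbb R^p\times\mathbb R$. Take $\mathcal L=(1-v)/2$ and
$$m_w(\theta,\mu)=\Big(1-\frac2\tau\Big)\mu+\frac1\tau\Big(\theta,\ \sum_iw[i]\big(x[i]-\tfrac14\big)_+\Big).$$
Assumption 4 holds with $\kappa=3$, and hence with any larger $\kappa$. Every trajectory has $v_t\le1/8$. Repeatedly deploying $w$ gives $\sum_tv_t\ge T/8-\tau$.

As long as $w$ has been deployed at most $\tau/4$ times, the trajectory agrees with that of the system with parameter $0$, in which $v_t=0$. In the first $t_0=\lfloor p\tau/8\rfloor$ rounds of that system, at most $p/2$ models are deployed more than $\tau/4$ times.

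Couple the noise and the learner's randomness in the two systems. For uniformly random $w$, with probability at least $1/2$ we then have $v_t=0$ for all $t\le t_0$. On that event, $R_T\ge(t_0/8-\tau)/2=\Omega(p\tau)$. Averaging gives a fixed $w$ with the same guarantee. ∎

**Proof of Theorem 3.** Let $n=\lceil\sqrt{\log_2(2T)}\rceil$. Divide $[0,1]$ into $n+1$ blocks, each consisting of $2^n$ intervals of length $s=2^{-n}/(n+1)$. Independently choose a uniformly random *secret* interval in each block, and call their midpoints $z_0,\dots,z_n$. Define
$$f(\theta,y)=\sum_{j=1}^n\chi\Big(\frac{\theta-z_j}s\Big)\chi\Big(\frac{y-z_{j-1}}s\Big)\in[0,1].$$
For a small constant $c_0$, put
$$\eta=c_0s^\beta,\qquad s'=2\eta4^{-n},\qquad\eta'=c_0(s')^\beta,\qquad a^*=\eta\sum_{i=0}^{n-1}4^{-i}.$$
Write the state as $(y,a,v)$, and take
$$m\big(\theta,(y,a,v)\big)=\Big(\theta,\ \frac a4+\eta f(\theta,y),\ \eta'\chi\Big(\frac{a-a^*}{s'}\Big)\Big),\qquad\mathcal L=1-v.$$
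Assumptions 1–3 hold, and $\eta'=e^{-O(n)}$.

With $f_t=f(\theta_t,y_{t-1})$ and $f_t=0$ for $t\le0$, we have $a_t=\eta\sum_{i\ge0}4^{-i}f_{t-i}$. If any of $f_t,\dots,f_{t-n+1}$ vanishes, then $a_t\le a^*-\frac43s'$, so $v_{t+1}=0$. If none vanishes, the last $n+1$ models lie in the secret intervals, in order.

Fix the learner's randomness, and consider the sequence it deploys when every observed loss is $1$. This sequence tries at most $T$ of the $2^{n(n+1)}\ge2T$ equally likely secrets. With probability at least $1/2$ it misses the true one, and its total loss is $T$. By averaging, the same holds for some fixed secret.

Now repeat $z_0,\dots,z_n$. At the end of each repetition, $0\le a_t-a^*\le s'/6$, so the next loss is $1-\eta'$. Hence $\mathrm{OPT}_T\le T-\eta'\lfloor(T-1)/(n+1)\rfloor$. On the event above, $R_T\ge T\exp(-O(\sqrt{\log T}))$. ∎
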